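# A SHORT PROOF OF THE ISAC–GOELEVEN EXISTENCE THEOREMS FOR THE IMPLICIT COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Isac and Goeleven gave four existence theorems for the implicit complementarity problem under a boundary condition and the inequality $\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle$. Two concern continuous mappings on locally compact cones, and two concern strongly continuous mappings on Galerkin cones in reflexive spaces. We obtain all four from one direct application of Brouwer's theorem, followed in the Galerkin case by one weak limit.

**KEY WORDS AND PHRASES.** Implicit Complementarity Problem, Galerkin Cone, Brouwer's Theorem.

**2020 AMS SUBJECT CLASSIFICATION CODES.** 49J40, 90C33.

## 1. INTRODUCTION.

The Implicit Complementarity Problem asks for a point $x$ at which $S(x)$ lies in a given cone, $T(x)$ lies in the dual cone, and the two are orthogonal. It originates in the work of Bensoussan and Lions on impulse control [1].

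The principal results of Isac and Goeleven [8] are four existence theorems for this problem, their Theorems 3–6. The proofs rest on a variational inequality containing both $S$ and $T$, which is solved by a fixed point theorem for set-valued mappings.

Among later works, Carbone [3] relaxes a compactness condition, and Huang and Li [6] treat a more general problem by the Fan–KKM theorem. In Hilbert space, Carbone and Zabreiko [4] use the Skrypnik degree, and also a change of variables leading to an explicit problem.

Our proof starts from an observation that we have not seen applied to these theorems. All four assume $\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle$. Under this assumption, *a solution $x$ of the ordinary complementarity problem for $T$ already solves the implicit problem, provided $S(x)$ lies in the cone.* Moreover, each of the four boundary conditions implies one condition on $T$ alone, in the cone or in its approximating subcones. Thus $S$ can be left out of the existence argument, which then takes two short paragraphs.

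This removes from [8] the auxiliary variational inequality, the set-valued fixed point theorem, the case analysis on $\|S(x_*)\|$, the exhaustion of the cone by balls, and the nonlinear projections onto subcones. It also avoids an invalid step in the proof of [8, Theorem 3] (see Remark 2).

The remaining ideas are classical. Theorem 1 below is a result of the type due to Karamardian [9] and Moré [10], usually deduced from the Hartman–Stampacchia theorem [5]. We prove it directly, using Browder's finite covering argument [2] with positive-part weights like those of Nash [11]. The passage to the limit along a Galerkin approximation comes from [7], [8].

## 2. THE PROBLEM AND PRELIMINARIES.

Let $E$ be a real Banach space, and give its dual $E^*$ the norm topology. Let $K\subseteq E$ be a convex cone containing $0$, and put
$$K^*=\{f\in E^*\mid \langle h,f\rangle\ge0\ \text{ for all } h\in K\}.$$
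We do not require $K$ to be pointed. Throughout, $r>0$ is fixed and
$$B=\{x\in K\mid \|x\|\le r\}.$$
If $K$ is locally compact, then $B$ is compact. Indeed, a compact neighbourhood of $0$ in $K$ contains $\delta B$ as a closed subset for some $\delta>0$.

The cone $K$ is a **Galerkin cone** if it is the closure of the union of locally compact convex subcones $K_1\subseteq K_2\subseteq\cdots$. A mapping $F$ on $K$ is **strongly continuous** if $F(x_n)\to F(x)$ in norm whenever $x_n\to x$ weakly in $K$. Such a mapping is in particular continuous.

For $S:K\to E$ and $T:K\to E^*$, the implicit problem is
$$ICP(T,S,K):\quad\text{find } x\in K \text{ with } S(x)\in K,\ \ T(x)\in K^*,\ \ \langle S(x),T(x)\rangle=0.$$
The ordinary problem is the case $S(x)=x$. We write it as
$$CP(T,K):\quad\text{find } x\in K \text{ with } \langle x,T(x)\rangle\le0\le\langle h,T(x)\rangle\ \text{ for all } h\in K.$$
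The two are linked by the inequality
$$\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle.\tag{1}$$

**PROPOSITION 1.** If $x$ solves $CP(T,K)$, satisfies (1), and has $S(x)\in K$, then $x$ solves $ICP(T,S,K)$.

**PROOF.** We have $T(x)\in K^*$, and therefore $0\le\langle S(x),T(x)\rangle\le\langle x,T(x)\rangle\le0$. ∎

For a convex subcone $C\subseteq K$, consider the boundary condition
$$H(C):\quad\begin{cases}\text{for each } x\in C \text{ with } \|x\|=r \text{ there is } v\in C\\ \text{with } \|v\|<r \text{ and } \langle x-v,T(x)\rangle\ge0.\end{cases}$$

We use two textbook results without proof.

- *Brouwer's theorem.* A continuous self-mapping of a nonempty compact convex set in a finite dimensional space has a fixed point.
- *Weak compactness.* Every sequence in a closed bounded convex subset of a reflexive Banach space has a subsequence converging weakly to a point of that subset.

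## 3. PRINCIPAL RESULTS.

**THEOREM 1.** If $K$ is locally compact, $T:K\to E^*$ is continuous, and $H(K)$ holds, then $CP(T,K)$ has a solution in $B$.

**PROOF.** Suppose that no point of $B$ is a solution. We claim that for each $x\in B$ there is $y\in B$ with
$$\langle x-y,T(x)\rangle>0.\tag{2}$$
If $\langle x,T(x)\rangle>0$, take $y=0$. Otherwise $\langle h,T(x)\rangle<0$ for some $h\in K$. Let $v=x$ if $\|x\|<r$, and let $v$ be given by $H(K)$ if $\|x\|=r$. For small $\varepsilon>0$, the point $y=v+\varepsilon h$ lies in $B$ and satisfies (2).

For fixed $y$, condition (2) defines a relatively open subset of the compact set $B$. Hence there are $y_1,\dots,y_p\in B$ such that the continuous functions
$$a_i(x)=\max\{0,\langle x-y_i,T(x)\rangle\}$$
have no common zero in $B$. By Brouwer's theorem, the self-mapping $x\mapsto\sum_i a_i(x)y_i\big/\sum_i a_i(x)$ of $\operatorname{conv}\{y_1,\dots,y_p\}\subseteq B$ has a fixed point $x$. At this point $\sum_i a_i(x)(x-y_i)=0$, so
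$$0=\sum_i a_i(x)\langle x-y_i,T(x)\rangle=\sum_i a_i(x)^2>0,$$
a contradiction. ∎

The two theorems of [8] on locally compact cones follow at once. We keep their original assumptions, apart from pointedness, so that the statements can be compared. Remark 1 lists the assumptions that are not needed.

**COROLLARY 1** ([8, Theorem 3]). Let $K$ be locally compact, and let $S:K\to E$ and $T:K\to E^*$ be continuous. Assume that

1°) $S(B)\subseteq K$;

2°) some $u_0\in K$ satisfies $S(u_0)\in K$, $\|S(u_0)\|<r$, and $\langle x-S(u_0),T(x)\rangle\ge0$ whenever $x\in K$ and $r\le\|x\|\le\max(r,r_0)$, where $r_0$ is an upper bound for $\|S\|$ on $B$;

3°) (1) holds on $B$.

Then some $x_*\in B$ solves $ICP(T,S,K)$, and $\|S(x_*)\|\le\max(r,r_0)$.

**PROOF.** Condition $H(K)$ holds with $v=S(u_0)$. Apply Theorem 1 and Proposition 1. Since $x_*\in B$, we have $\|S(x_*)\|\le r_0$. ∎

**COROLLARY 2** ([8, Theorem 5]). Let $K$ be locally compact, and let $S:K\to K$ and $T:K\to E^*$ be continuous. Assume that

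1°) (1) holds on $K$;

2°) each $x\in K$ with $\|x\|\ge r$ admits $v_x\in K$ with $\|v_x\|<r$ and $\langle S(x)-v_x,T(x)\rangle>0$.

Then some $x_*$ with $\|x_*\|<r$ solves $ICP(T,S,K)$.

**PROOF.** For $x\in K$ with $\|x\|=r$, inequality (1) gives
$$\langle x-v_x,T(x)\rangle\ge\langle S(x)-v_x,T(x)\rangle>0.\tag{3}$$
Thus $H(K)$ holds, and Theorem 1 and Proposition 1 give a solution $x_*\in B$. For every $v\in K$ we have $\langle S(x_*)-v,T(x_*)\rangle=-\langle v,T(x_*)\rangle\le0$, so 2°) excludes $\|x_*\|=r$. ∎

We turn to Galerkin cones.

**THEOREM 2.** Let $E$ be reflexive, $K$ a Galerkin cone, and $T:K\to E^*$ strongly continuous. If $H(K_n)$ holds for all large $n$, then $CP(T,K)$ has a solution in $B$.

**PROOF.** For large $n$, Theorem 1 gives $x_n\in B\cap K_n$ with
$$\langle x_n,T(x_n)\rangle\le0\le\langle h,T(x_n)\rangle\quad\text{for all } h\in K_n.$$
Along a subsequence, $x_n\to x_*\in B$ weakly, and hence $T(x_n)\to T(x_*)$ in norm. As $\|x_n\|\le r$, it follows that $\langle x_n,T(x_n)\rangle\to\langle x_*,T(x_*)\rangle$. Since the cones $K_n$ increase, we obtain
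$$\langle x_*,T(x_*)\rangle\le0\le\langle h,T(x_*)\rangle$$
for all $h\in\bigcup_nK_n$, and by density for all $h\in K$. ∎

**COROLLARY 3** ([8, Theorem 4]). Let $E$ be reflexive and $K$ a Galerkin cone, and let $S:K\to E$ and $T:K\to E^*$ be strongly continuous. Assume that, for some integers $n_0$ and $m$,

1°) $S(B\cap K_n)\subseteq K_n$ for $n\ge n_0$;

2°) some $u_0\in K_m$ satisfies $S(u_0)\in K_m$, $\|S(u_0)\|<r$, and $\langle x-S(u_0),T(x)\rangle\ge0$ whenever $n\ge\max(n_0,m)$, $x\in K_n$ and $r\le\|x\|\le\max(r,r_n)$, where $r_n$ is an upper bound for $\|S\|$ on $B\cap K_n$;

3°) (1) holds on $B$.

Then some $x_*\in B$ solves $ICP(T,S,K)$.

**PROOF.** For $n\ge\max(n_0,m)$, condition $H(K_n)$ holds with $v=S(u_0)$. Theorem 2 gives a solution $x_*\in B$ of $CP(T,K)$. Choose $z_j\in\bigcup_nK_n$ with $z_j\to x_*$ in norm. Replacing $z_j$ by $rz_j/\max(r,\|z_j\|)$, we may assume $z_j\in B$. Since $K$ is closed, 1°) gives $S(x_*)=\lim S(z_j)\in K$. Apply Proposition 1. ∎

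**COROLLARY 4** ([8, Theorem 6]). Let $E$ be reflexive and $K$ a Galerkin cone, and let $S:K\to K$ and $T:K\to E^*$ be strongly continuous. Assume that, for some integer $n_0$,

1°) $S(K_n)\subseteq K_n$ for $n\ge n_0$;

2°) (1) holds on $K$;

3°) for $n\ge n_0$, each $x\in K_n$ with $\|x\|\ge r$ admits $v_x\in K_n$ with $\|v_x\|<r$ and $\langle S(x)-v_x,T(x)\rangle>0$.

Then some $x_*\in B$ solves $ICP(T,S,K)$.

**PROOF.** The computation (3) gives $H(K_n)$ for $n\ge n_0$. Apply Theorem 2 and Proposition 1. ∎

This completes the proof of the four theorems.

**REMARK 1.** The proofs use less than the corollaries assume.

- In Corollaries 1, 2 and 4, no continuity of $S$ is needed. In Corollary 3, norm continuity of $S$ suffices.
- Assumption 1°) of Corollary 4, called subordination in [8], can be deleted.
- Inequality (1) is needed only on $B$, and each boundary assumption only for $\|x\|=r$.

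**REMARK 2.** The proof of [8, Theorem 3] takes a point $x_*\in B$ satisfying
$$\langle x-S(x_*),T(x_*)\rangle\ge0\quad\text{for all } x\in B,\tag{4}$$
and argues that it solves the implicit problem. When $\|S(x_*)\|\ge r$, it applies the boundary assumption at $S(x_*)$. This gives an inequality involving $T(S(x_*))$, whereas the argument needs one involving $T(x_*)$.

In fact such a point need not be a solution. Take
$$E=\mathbb R,\quad K=\mathbb R_+,\quad S(x)=1-x,\quad T(x)=2x-1,\quad r=r_0=u_0=1.$$
The assumptions of Corollary 1 hold and $x_*=0$ satisfies (4), but $T(0)\notin K^*$. The theorem itself is correct, as Corollary 1 shows.

**REMARK 3.** Any proof of these theorems also proves Brouwer's theorem, so our topological input is no stronger than necessary. To see this, let $g$ be a continuous self-mapping of a nonempty compact convex set $D$ in Euclidean space. After a translation, $D\subseteq K=\mathbb R^d_+$. Let $\pi$ be the nearest point mapping onto $D$, and put $S(x)=x$ and $T(x)=x-g(\pi(x))$. Corollary 2 applies with $v_x=0$ and any $r>\max_{z\in D}\|z\|$. The resulting solution satisfies
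$$\|T(x_*)\|^2=\langle x_*,T(x_*)\rangle-\langle g(\pi(x_*)),T(x_*)\rangle\le0.$$
Hence $x_*=g(\pi(x_*))\in D$, and so $x_*=g(x_*)$.

## REFERENCES

1. BENSOUSSAN, A. & LIONS, J.L., Nouvelle formulation de problèmes de contrôle impulsionnel et applications, *C.R. Acad. Sci. Paris Sér. A-B* 276 (1973), 1189-1192.
2. BROWDER, F.E., The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* 177 (1968), 283-301.
3. CARBONE, A., A note on complementarity problem, *Internat. J. Math. Math. Sci.* 21 (1998), 621-623.
4. CARBONE, A. & ZABREIKO, P.P., Explicit and implicit complementarity problems in a Hilbert space, *Z. Anal. Anwend.* 22 (2003), 33-42.
5. HARTMAN, P. & STAMPACCHIA, G., On some non-linear elliptic differential-functional equations, *Acta Math.* 115 (1966), 271-310.
6. HUANG, N.J. & LI, J., F-implicit complementarity problems in Banach spaces, *Z. Anal. Anwend.* 23 (2004), 293-302.
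7. ISAC, G., Nonlinear complementarity problem and Galerkin method, *J. Math. Anal. Appl.* 108 (1985), 563-574.
8. ISAC, G. & GOELEVEN, D., Existence theorems for the implicit complementarity problem, *Internat. J. Math. Math. Sci.* 16 (1993), 67-74.
9. KARAMARDIAN, S., Generalized complementarity problem, *J. Optim. Theory Appl.* 8 (1971), 161-168.
10. MORÉ, J.J., Coercivity conditions in nonlinear complementarity problems, *SIAM Rev.* 16 (1974), 1-16.
11. NASH, J., Non-cooperative games, *Ann. of Math.* 54 (1951), 286-295.
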